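# Sparse Regularization: The Cost of Certifying a Global Minimizer under Gaussian Measurements

Claude

*Autonomous unpublished manuscript*

**Abstract.** Iterative thresholding for non-convex sparse regularization is known to converge, but its convergence theory does not tell a user whether the limit is a global minimizer. We study the time needed to prove that it is. We consider $M$ Gaussian measurements in dimension $N\le M^{O(1)}$, a $k$-sparse signal whose nonzero entries are of constant order, and noise of level $\sigma$. The penalty $\lambda\sum_i\phi(|x_i|)$ has a fixed concave shape $\phi$ that is not linear at the scale of the signal and is smooth there. In the usual support recovery regime, iterative jumping thresholding with a simple initialization converges linearly to the global minimizer. We show that the cost of certifying this is governed by

$$\Pi(\ell)=\sqrt{\ell M}\,\min\left\{\frac{\phi\big((k/\ell)^{1/4}\big)}{k},\ \frac{\lambda\phi(\sigma/\sqrt\ell)}{\sigma^2}\right\}.$$

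If $\Pi(\ell)\ge C\sqrt{\log N}$, an a posteriori test succeeds in time $N^{O(\ell)}$. If $\Pi(\ell)\le M^{-\epsilon}$ and $N\ge\ell^2M^{2+\epsilon}$, no errorless algorithm succeeds in that time, assuming a stated hardness hypothesis for sparse principal component analysis with positive and negative spikes. For noiseless $l_q$ regularization, the polynomial-time threshold is therefore $M=k^{2-q/2+o(1)}$. Under the same hypothesis, and for $N\ge M^4$, every such penalty needs $k^{3/2-o(1)}$ measurements, and noisy $l_q$ regularization with $\lambda$ near the smallest admissible value needs time $\exp(M^{1-o(1)})$.

## I. Introduction

A sparse vector is commonly estimated from observations $y=Ax^\circ+e$, with $A\in\mathbf R^{M\times N}$, by solving

$$\min_{x\in\mathbf R^N}\Big\{T_\lambda(x)=\tfrac12\|Ax-y\|_2^2+\lambda\Phi(x)\Big\},\qquad \Phi(x)=\sum_i\phi(|x_i|).\tag{1}$$

For $\phi(t)=t$ the problem is convex, and duality provides a proof of optimality along with the solution. Concave choices such as $\phi(t)=t^q$, $0<q<1$, reduce the bias of the estimate but lose this guarantee. The $l_q$ problem is strongly NP-hard in the worst case [5].

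In practice, (1) is solved by local methods. Zeng, Lin and Xu [1] analyzed one of them, the iterative jumping thresholding (IJT) algorithm. They proved that its support settles after finitely many steps, gave conditions for linear convergence to a local minimizer, and derived a computable bound on the distance to the limit. They also asked whether the limit is a global minimizer, which their results do not decide.

For random designs, statistical theory shows that a suitable local solution is global with high probability [6]. This is a statement about the distribution of the data, and it proves nothing about the instance at hand. In the related problem of best subset selection, exact solvers often find the optimum quickly and then spend far longer proving it [8]. Three questions arise.

1. Is there a computable test which confirms that the limit of IJT is a global minimizer?
2. How many measurements, and how much time, does such a test need?
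3. How does the answer depend on the penalty?

### A. Main Contribution

We answer these questions for the penalties and Gaussian ensembles of Assumptions 1 and 2 below.

(a) We give a deterministic a posteriori certificate of global optimality (Theorem 1). It is valid for every matrix and needs no bound on the size or sparsity of competing solutions.

(b) We show that it can be verified in time $N^{O(\ell)}$ when $\Pi(\ell)\ge C\sqrt{\log N}$ (Theorem 3). The certified point is the limit of suitably initialized IJT (Theorem 2).

(c) We prove a matching lower bound for all errorless algorithms (Theorem 4). It is conditional on Hypothesis 1 and requires $N\ge\ell^2M^{2+\epsilon}$. The proof hides a better solution in the data, using two spikes of opposite signs on nested supports.

(d) With the same qualifications on the lower bounds, we obtain the exact exponent of the running time for $l_q$ regularization (Corollary 1). We also show that the noiseless polynomial-time threshold depends only on the growth of $\phi$ at infinity, and never falls below $k^{3/2-o(1)}$ (Corollary 2).

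### B. Notations and Organization

We write $A_j$ for a column of $A$, $A_S$ for the submatrix with columns in $S$, and $A_S^+$ for its pseudoinverse. The identity matrix is $\mathbf I$, the Euclidean or spectral norm is $\|\cdot\|$, and $L=\log N$. Asymptotic statements refer to $M\to\infty$, and "w.h.p." means with probability $1-o(1)$. Positive constants $c,C$ may depend on $\phi$ and on the constants $B,C_0$ below.

Section II gives the setting. Section III states the main theorems, and Section IV applies them to $l_q$ regularization. Section V discusses related work, and Section VI concludes. The proofs are in the Appendix.

## II. Iterative Jumping Thresholding and Errorless Solvers

### A. Problem Settings

Fix $B\ge1$.

**Assumption 1.** The function $\phi:[0,\infty)\to[0,\infty)$ is fixed, continuous, concave and non-decreasing, with $\phi(0)=0$. It is not linear on $[0,2]$, and it has a Lipschitz derivative on $[1/2,2B]$.

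This includes all penalties considered in [1], in particular $t^q$ and $\log(1+t^q)$. It also includes the log-sum penalty, and SCAD and MCP with fixed shape parameters, provided they bend before $t=2$.

Such a function is subadditive, and $\phi(t)/t$ is non-increasing. By Jensen's inequality,

$$|\Phi(u)-\Phi(u')|\le\Phi(u-u')\le k\,\phi\big(\|u-u'\|/\sqrt k\big),\qquad u,u'\in\mathbf R^k.\tag{2}$$

Let $f:\mathbf R\to\mathbf R$ be a bounded Lipschitz function equal to $\mathrm{sign}(t)\phi'(|t|)$ for $1/2\le|t|\le2B$. Fix a constant $\kappa$ that bounds $|f|$ and its Lipschitz constant, and is large enough that

$$\phi(|t+t'|)\ge\phi(|t|)+f(t)t'-\kappa t'^2\qquad\text{for }\tfrac34\le|t|\le\tfrac32B,\ t'\in\mathbf R.\tag{3}$$

For $|t'|\le1/4$, (3) follows from smoothness. For larger $|t'|$, it follows from $\phi\ge0$.

The threshold of the penalty at unit step size is

$$\theta=\inf_{t>0}\Big\{\frac t2+\frac{\lambda\phi(t)}t\Big\},\qquad\text{so that}\qquad\frac{t^2}2+\lambda\phi(t)\ge\theta t\quad(t\ge0).\tag{4}$$

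**Assumption 2.** The entries of $A$ are independent $\mathcal N(0,1/M)$ variables, and $M\le N\le M^{C_0}$. We observe $y=Ax^\circ+e$, where $e\sim\mathcal N(0,\sigma^2\mathbf I/M)$ is independent of $A$. The non-random vector $x^\circ$ has support $S$ of size $k\ge0$, and its nonzero entries have moduli in $[1,B]$. Moreover, $M^{-C_0}\le\lambda\to0$ and

$$K\log N=o(M),\qquad\text{where }K=1+k+\sigma^2/\theta^2.$$

The last condition describes the usual support recovery regime: $M\gg k\log N$, and the threshold exceeds the noise level $\sigma\sqrt{L/M}$. From (4) we have $\theta\to0$, and $\theta\ge\phi(1)\lambda$ for large $M$.

### B. IJT Algorithm

The iteration with step size $\mu$ is

$$x^{n+1}\in\arg\min_x\Big\{\frac1{2\mu}\big\|x-x^n-\mu A^T(y-Ax^n)\big\|^2+\lambda\Phi(x)\Big\}.\tag{5}$$

We start it at the least squares fit $x^0$ on the set $\{j:|A_j^Ty|>1/2\}$.

### C. Errorless Solvers

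**Definition 1.** An algorithm is *errorless* if, on every input $(A,y)$ and for every value of its random choices, it returns either "unknown" or the support of a global minimizer of (1). It *solves* an ensemble if it returns a support with probability at least $1/2$ for all large $M$.

Any exact global method that is stopped at a time limit is errorless. So is any heuristic followed by a sound test of global optimality.

We count real arithmetic operations, square roots, comparisons, random draws, and evaluations of $\phi$, $\phi'$ and the scalar thresholding map. Algorithms may depend on the parameters of the ensemble. Our solver does not use $x^\circ$, while the lower bound holds even for solvers that know it.

## III. Analysis of Global Optimality

### A. An A Posteriori Certificate

In this subsection, $A$ and $y$ are arbitrary, and $S$ is any set for which $A_S$ has full column rank. Let $P$ be the orthogonal projection onto the range of $A_S$, and put

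$$z=A_S^+y,\qquad r=(\mathbf I-P)y,\qquad G=A_S^+A_{S^c},\qquad H=(\mathbf I-P)A_{S^c}.$$

Writing $x=(u,w)$ with $u=x_S$ and $w=x_{S^c}$, we have

$$T_\lambda(u,w)=\tfrac12\|A_S(u+Gw-z)\|^2+\lambda\Phi(u)+\tfrac12\|Hw-r\|^2+\lambda\Phi(w).\tag{6}$$

Thus new coordinates $w$ can help in two ways. They can absorb the residual through $Hw$, or move the old coefficients to cheaper values through $Gw$.

For a candidate $\hat x=(\hat u,0)$, let $v=f(\hat u)$, applied coordinatewise, and define

$$a=\|G^Tv\|_\infty,\qquad b=\|H^Tr\|_\infty,\qquad V=\tfrac12\|A_S(\hat u-z)\|^2+\lambda\Phi(\hat u).$$

**Theorem 1.** *Let Assumption 1 hold. Suppose that $A_S^TA_S\succeq\frac12\mathbf I$, that the entries of $\hat u$ have moduli in $[\frac34,\frac32B]$, and that $A_S^T(y-A_S\hat u)=\lambda v$. Suppose that $s>0$ and $\gamma\ge0$ satisfy, for all $w$,*

$$\|Hw\|^2\ge\tfrac34\|w\|^2-\frac{\|w\|_1^2}{4s},\qquad\|Gw\|^2\le\gamma^2\big(s\|w\|^2+\|w\|_1^2\big),\tag{7}$$

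*and that, for some $t_1,t_2>0$,*

(a) $16\lambda\kappa(1+2\gamma^2s)\le1$ *and* $b+\lambda a<\theta/4$;

(b) $s\phi(t_1)>8\max\{ast_1+4\kappa\gamma^2s^2t_1^2,\ V/\lambda\}$;

(c) $\lambda s\phi(t_2)>8\max\{bst_2,\ \|r\|^2/2\}$.

*Then $\hat x$ is the unique global minimizer of (1).*

The proof is in Appendix A. Condition (a) excludes competitors whose new part is concentrated on about $s$ coordinates or fewer. A more widely spread competitor pays a large penalty, and (b) and (c) show that neither kind of gain repays it.

Only (7) involves all vectors $w$, and it can be verified by enumeration. For a matrix $X$, let $\delta_\ell(X)$ be the largest spectral norm of the off-diagonal part of $X_J^TX_J$ over sets with $|J|\le\ell+1$.

**Lemma 1.** *For every $w$ and every integer $\ell\ge1$,*

$$\Big|\|Xw\|^2-\sum_j\|X_j\|^2w_j^2\Big|\le\delta_\ell(X)\Big(\|w\|^2+\frac{\|w\|_1^2}\ell\Big).$$

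This is a form of Maurey's sampling argument, as used in [19]. Its short proof is also in Appendix A.

### B. Convergence to the Global Minimizer

**Theorem 2.** *Let Assumptions 1 and 2 hold, and let $\mu\in(0,1/2]$ be non-random. W.h.p., problem (1) has a unique global minimizer $\hat x$, its support is $S$, and the iteration (5), started at $x^0$, satisfies*

$$\|x^n-\hat x\|\le(1-\mu/4)^n\|x^0-\hat x\|.$$

Statements of this kind are familiar [6], [7]. We include this one because the lower bound uses it, and because it shows that finding the minimizer is easy throughout our ensemble.

### C. The Time Sufficient for Certification

For an integer $\ell\ge1$, set

$$\Pi_1(\ell)=\frac{\sqrt{\ell M}\,\phi\big((k/\ell)^{1/4}\big)}k,\qquad\Pi_2(\ell)=\frac{\lambda\sqrt{\ell M}\,\phi(\sigma/\sqrt\ell)}{\sigma^2},\qquad\Pi=\min\{\Pi_1,\Pi_2\},$$

with $\Pi_1=\infty$ if $k=0$ and $\Pi_2=\infty$ if $\sigma=0$. Both functions are non-decreasing in $\ell$. Concavity and (4) give

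$$\Pi_1(\ell)\ge\phi(1)\sqrt{M/k}\ \ \text{if }\ell\ge k,\qquad\Pi_2(\ell)\ge\frac{\theta\sqrt M}{2\sigma}\ \ \text{if }\ell\ge\frac{\sigma^2}{\theta^2}.\tag{8}$$

Under Assumption 2, both lower bounds are of larger order than $\sqrt L$.

**Theorem 3.** *Let Assumptions 1 and 2 hold. There is a constant $C$ such that, if $1\le\ell\le\lceil K\rceil$ and $\Pi(\ell)\ge C\sqrt{\log N}$, then an errorless algorithm with running time $N^{O(\ell)}$ returns $S$ w.h.p.*

The algorithm runs IJT and then checks Theorem 1 with the help of Lemma 1. Theorems 2 and 3 are proved in Appendices B and C.

### D. The Time Necessary for Certification

In the detection problem $\mathrm{SPCA}(m,p,d,\beta)$ one observes $m$ independent vectors in $\mathbf R^p$. In the null case they have law $\mathcal N(0,\mathbf I)$. In the planted case they have law

$$\mathcal N\Big(0,\ \mathbf I+\frac\beta d\mathbf 1_U\mathbf 1_U^T\Big),$$

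where $U$ is a uniformly random set of $d$ coordinates, common to all samples. The spike $\beta>-1$ may have either sign.

**Hypothesis 1.** Fix $c>0$. Consider any sequence of parameters with $p\to\infty$ for which there are numbers $h$ with

$$p^c\le h\le m\le p,\qquad hm\beta^2\le d^2\le p,\qquad1+\beta\ge p^{-1/c}.$$

Then no algorithm with running time $\exp(h^{1-c})$ solves $\mathrm{SPCA}(m,p,d,\beta)$ with both error probabilities tending to zero. The *polynomial form* of the hypothesis excludes only polynomial-time algorithms.

This is the conjectured time tradeoff for sparse principal component analysis. It is supported by low-degree lower bounds for positive spikes [13] and negative spikes [12], [15], [16]. Those analyses typically give the spike random signs. We use the unsigned spike, as in the planted clique reductions [17], [18], and this is formally a stronger assumption. Appendix E verifies the low-degree bound in exactly the range stated. We do not derive the hypothesis from the planted clique conjecture.

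**Theorem 4.** *Let Assumptions 1 and 2 and Hypothesis 1 hold, and fix $\epsilon\in(0,1)$. If*

$$\Pi(\ell)\le M^{-\epsilon}\qquad\text{and}\qquad N\ge\ell^2M^{2+\epsilon},$$

*then no errorless algorithm with running time $N^{O(\ell)}$ solves the ensemble. For bounded $\ell$, the polynomial form of the hypothesis suffices.*

The proof is in Appendix D. It also explains the formula for $\Pi$.

A negative spike hides about $\sqrt{\ell M}$ columns whose sum nearly vanishes outside a chosen subspace. If that subspace is spanned by the residual, coefficients of size $\sigma/\sqrt\ell$ on these columns absorb the noise. This gives $\Pi_2$.

If the subspace is the range of $A_S$, we add a positive spike, which aligns the columns with a hidden random direction. Coefficients of size $(k/\ell)^{1/4}$ then perturb the true coefficients by centered amounts of constant order. By concavity, the perturbation lowers their total penalty by a constant fraction. This gives $\Pi_1$.

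## IV. Application to $l_q$ Regularization and Other Penalties

For $\phi(t)=t^q$, we have $\theta=c_q\lambda^{1/(2-q)}$. With $K_\sigma=\sigma^2/\theta^2$,

$$\Pi_1(\ell)^2=\frac{M\ell^{1-q/2}}{k^{2-q/2}},\qquad\Pi_2(\ell)^2\asymp\frac{M\ell^{1-q}}{K_\sigma^{2-q}}.\tag{9}$$

**Corollary 1.** *Let $\phi(t)=t^q$ with $0<q<1$, and let Assumption 2 hold.*

(a) *A polynomial-time errorless solver exists if $M\ge C\big(k^{2-q/2}+K_\sigma^{2-q}\big)\log N$.*

(b) *Suppose $1+k=M^{\omega_1+o(1)}$ and $1+K_\sigma=M^{\omega_2+o(1)}$, and that*

$$\chi=\max\Big\{\frac{(4-q)\omega_1-2}{2-q},\ \frac{(2-q)\omega_2-1}{1-q}\Big\}>0.$$

*For every $\eta>0$, there is an errorless solver with running time $\exp(M^{\chi+\eta})$. If $N\ge M^4$ and Hypothesis 1 holds, there is none with running time $\exp(M^{\chi-\eta})$.*

*Proof.* Part (a) is Theorem 3 with $\ell=1$. For (b), we may assume $\eta<\chi$. For the upper bound, use (8), (9) and Theorem 3 with $\ell=\min\{\lceil M^{\chi+\eta/2}\rceil,\lceil K\rceil\}$. For the lower bound, use (9) and Theorem 4 with $\ell=\lceil M^{\chi-\eta}\rceil$ and small $\epsilon$, noting that $\chi\le1$. ∎

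Consider $q=1/2$ without noise. IJT finds the global minimizer once $M\gg k\log N$, whereas the threshold for polynomial-time certification is $M=k^{7/4+o(1)}$.

With noise, the usual choice of $\lambda$ places $\theta$ just above $\sigma\sqrt{L/M}$. Then $\omega_2=1$ and $\chi=1$. Under the assumptions of the lower bound, certification therefore takes time $\exp(M^{1-o(1)})$, even when $k=0$ or $k=1$. To make it polynomial, one must raise the threshold to about $\sigma M^{-1/(4-2q)}$.

**Corollary 2.** *Let Assumptions 1 and 2 and the polynomial form of Hypothesis 1 hold, with $N\ge M^3$ and $k=M^{\omega+o(1)}$, $\omega>0$.*

(a) *If $\omega>2/3$, no polynomial-time errorless solver exists.*

(b) *Suppose $\sigma=0$ and $\phi(t)=t^{q+o(1)}$ as $t\to\infty$, where $0\le q\le1$. Such a solver exists if $\omega(2-q/2)<1$, and does not exist if $\omega(2-q/2)>1$.*

*Proof.* We have $\Pi_1(1)=\sqrt M\phi(k^{1/4})/k$, and $\phi(t)\le\phi(1)t$ for $t\ge1$. Apply Theorems 3 and 4 with $\ell=1$. ∎

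Bounded and logarithmic penalties thus have the noiseless threshold $k^{2+o(1)}$. As $q$ increases to $1$, the exponent decreases only to $3/2$, although the $l_1$ problem itself is a convex quadratic program. Any fixed amount of concavity at the scale of the signal already costs a polynomial factor in the number of measurements.

## V. Related Work

The convergence theory of non-convex thresholding [1]–[4] concerns stationary points and local minimizers. The a posteriori estimate of [1] bounds the distance to the limit, whereas Theorem 1 compares that limit with every other point. Oracle properties of global and local solutions are proved in [6], [7], under assumptions on the design and the true signal. Those results do not provide an efficiently verifiable proof for a given instance. For cardinality-constrained regression with a ridge term, a convex relaxation is exact in suitable regimes [9].

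The hardness results [5], [22] concern worst-case inputs. Theorem 4 concerns Gaussian inputs on which the optimum is easy to find.

The closest work is on certifying the restricted isometry property. Koiran and Zouzias [10] introduced the enumeration of small submatrices that we use. Wang, Berthet and Plan [11] proved average-case hardness. Ding, Kunisky, Wein and Bandeira [12] gave evidence that time $N^{\tilde\Theta(s^2/M)}$ is optimal at sparsity $s$, by planting a sparse near-null vector. This use of a negative spike goes back to [14], and it is the source of our scale $\sqrt{\ell M}$. Hardness of certifying a sufficient condition does not imply hardness of (1), however. Indeed, Corollary 1 certifies optimality with far fewer than $k^2$ measurements. The comparison of penalty costs, the exponent $2-q/2$ and the reduction with two nested spikes are new to our knowledge.

Negative spikes with $\beta$ close to $-1$ were used in [15], [16] to study estimation with unknown correlated designs. Here the design is isotropic and estimation is easy. Finally, Appendix B uses the leave-one-out technique; see, for example, [20].

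## VI. Conclusion

For fixed concave penalties and the Gaussian ensembles studied here, the function $\Pi$ describes the time needed to prove that the limit of IJT is globally optimal. The upper bound is unconditional. The lower bound applies to every errorless algorithm, assuming Hypothesis 1 and sufficiently large $N$.

We have not treated lower bounds for $N$ proportional to $M$, the boundary range $M^{-o(1)}\le\Pi(\ell)\le C\sqrt{\log N}$, or penalties whose shape changes with $\lambda$.

## Appendix

### A. Proofs of Theorem 1 and Lemma 1

*Proof of Theorem 1.* Fix $x=(u,w)$ and put $g=u-\hat u+Gw$. By (6),

$$T_\lambda(x)-T_\lambda(\hat x)=D+\tfrac12\|Hw\|^2-\langle r,Hw\rangle+\lambda\Phi(w),\tag{10}$$

where

$$D=\tfrac12\|A_S(\hat u+g-z)\|^2+\lambda\Phi(u)-V\ge-V.$$

Stationarity of $\hat u$ gives

$$D=\tfrac12\|A_Sg\|^2-\lambda\langle v,Gw\rangle+\lambda\big[\Phi(u)-\Phi(\hat u)-\langle v,u-\hat u\rangle\big].$$

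By (3), the bracket is at least $-2\kappa\|g\|^2-2\kappa\|Gw\|^2$. Since $\lambda\kappa\le1/16$,

$$D\ge\tfrac18\|g\|^2-\lambda a\|w\|_1-2\lambda\kappa\|Gw\|^2.\tag{11}$$

This settles the case $w=0$. For $w\ne0$, we distinguish two cases.

*Case 1: $\|w\|_1^2\le s\|w\|^2$.* By (7), $\|Hw\|^2\ge\frac12\|w\|^2$ and $\|Gw\|^2\le2\gamma^2s\|w\|^2$. Using (11), (a) and (4), we find that (10) is at least

$$\tfrac18\|w\|^2+\lambda\Phi(w)-(b+\lambda a)\|w\|_1\ge(\theta/4-b-\lambda a)\|w\|_1>0.$$

*Case 2: $\|w\|_1^2>s\|w\|^2$.* Put $t=\|w\|_1/s$. The entries of modulus above $2t$ have total $l_1$ mass at most $\|w\|^2/(2t)\le\|w\|_1/2$. Every other entry satisfies $\phi(|w_j|)\ge|w_j|\phi(t)/(2t)$. Hence

$$\Phi(w)\ge s\phi(t)/4.\tag{12}$$

Also, $\|Gw\|^2\le2\gamma^2s^2t^2$ by (7). Therefore

$$-D\le\min\{\lambda(ast+4\kappa\gamma^2s^2t^2),\ V\},\qquad\langle r,Hw\rangle-\tfrac12\|Hw\|^2\le\min\{bst,\ \|r\|^2/2\}.$$

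By (b), the first minimum is smaller than $\lambda s\phi(t)/8$. To see this, use $\phi(t)\ge(t/t_1)\phi(t_1)$ when $t\le t_1$, and $\phi(t)\ge\phi(t_1)$ otherwise. The same argument with (c) bounds the second minimum. Together with (12), this shows that (10) is positive. ∎

*Proof of Lemma 1.* Normalize $\|w\|_1=1$, and let $\Xi$ be the off-diagonal part of $X^TX$. Draw $\ell+1$ independent indices with probabilities $|w_j|$. Let $\xi$ be the sum of the corresponding coordinate vectors, each multiplied by $\mathrm{sign}(w_j)$. Then

$$\mathbb E\,\xi^T\Xi\xi=(\ell+1)\ell\,w^T\Xi w,\qquad\mathbb E\|\xi\|^2=(\ell+1)(1+\ell\|w\|^2).$$

Take expectations in $|\xi^T\Xi\xi|\le\delta_\ell(X)\|\xi\|^2$. ∎

### B. The IJT Iterates

We use the following standard bound [21, Theorem 4.6.1]. If $X$ is an $m\times j$ standard Gaussian matrix, then with probability at least $1-2\exp(-\tau)$,

$$\|X^TX-m\mathbf I\|\le C\big(\sqrt{m(j+\tau)}+j+\tau\big).\tag{13}$$

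In particular, under Assumption 2, w.h.p.

$$\|A_S^TA_S-\mathbf I\|=o(1),\qquad\max_j\big|\|A_j\|-1\big|=o(1),\qquad\|r\|=(1+o(1))\sigma,\qquad\|e\|\le2\sigma.$$

Define a sequence in $\mathbf R^S$, depending only on $(A_S,y)$, by $u^0=z$ and

$$u^{n+1}+\lambda\mu f(u^{n+1})=u^n+\mu A_S^T(y-A_Su^n).\tag{14}$$

**Lemma 2.** *Under the assumptions of Theorem 2, w.h.p. the sequence $u^n$ converges to a limit $\hat u$, with contraction factor $1-\mu/4$. Uniformly in $n$,*

$$x^n=(u^n,0),\qquad\|u^n-z\|=O(\lambda\sqrt k),\qquad\|u^n-x_S^\circ\|_\infty=o(1).$$

*Proof.* For each $j$, the vector $y-A_jx_j^\circ$ is independent of $A_j$. W.h.p. all these vectors have norm $O(\sqrt k+\sigma)=o(\sqrt{M/L})$. Thus $\|A^Ty-x^\circ\|_\infty=o(1)$, and $x^0=(z,0)$.

When the spectrum of $A_S^TA_S$ lies in $[1/2,2]$, the map (14) has Lipschitz constant at most

$$\frac{1-\mu/2}{1-\lambda\mu\kappa}\le1-\frac\mu4.$$

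Its first step has length at most $\lambda\mu\kappa\sqrt k$. The whole path therefore has length at most $4\lambda\kappa\sqrt k$.

The residuals $r^n=y-A_Su^n$ start at $r$ and follow a path of length $O(\lambda\sqrt k)$. This path has a net of $M+1$ points with mesh $O(\lambda\sqrt k/M)$. Gaussian tail bounds on the net give w.h.p., for all $j\notin S$,

$$\sup_n|A_j^Tr^n|\le\epsilon_0:=C(\sigma+\lambda\sqrt k)\sqrt{L/M}=o(\theta).\tag{15}$$

For $i\in S$, run (14) with coordinate $i$ frozen at $x_i^\circ$, starting from the least squares fit under this constraint. The resulting iterates $\tilde u^n$ and residuals $\tilde r^n$ are independent of $A_i$. Condition on the other columns and on $e$. The same net argument gives $\sup_n|A_i^T\tilde r^n|\le\epsilon_0$, w.h.p. for all $i\in S$.

The normal equations then imply $\|\tilde u^0-u^0\|\le2\epsilon_0$. Moreover, $\tilde u^n$ satisfies (14) up to an error of at most $\mu(\epsilon_0+\lambda\kappa)$, in coordinate $i$ only. By contraction,

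$$|u_i^n-x_i^\circ|\le\|u^n-\tilde u^n\|\le C(\epsilon_0+\lambda)=o(1).$$

It remains to identify (14) with (5), which we do by induction. Off $S$, the input of the thresholding map has modulus below $\mu\theta$ by (15). Since $\mu\le1$, inequality (4) shows that its output is zero.

On $S$, the input is $x_i^\circ+o(1)$. Comparing objective values with the value at the input shows that any output lies within $O(\sqrt\lambda)$ of the input. It therefore lies in the region where $\phi$ is smooth, and is the unique solution of (14). ∎

### C. Proofs of Theorems 2 and 3

Let $\ell\le\lceil K\rceil$, so that $\ell L=o(M)$. Suppose that $\Pi(\ell)\ge C\sqrt L$ with $C$ large. We verify Theorem 1 for the limit $\hat u$ of Lemma 2, which satisfies the required stationarity equation and bounds on its entries.

Condition on $(A_S,y)$, and put $E=PA_{S^c}$. In suitable orthonormal bases, $H$ and $E$ are Gaussian matrices with $M-k$ and $k$ rows, respectively, and entries of variance $1/M$. Apply (13) with $\tau=(\ell+3)L$ to all sets of at most $\ell+1$ columns. W.h.p.,

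$$\min_j\|H_j\|^2=1-o(1),\qquad\delta_\ell(H)\le C\sqrt{\ell L/M},$$

$$\max_j\|E_j\|^2\le C\,\frac{k+\ell L}M,\qquad\delta_\ell(E)\le C\,\frac{\sqrt{k\ell L}+\ell L}M.$$

Since $\|Gw\|^2\le2\|Ew\|^2$, Lemma 1 establishes (7) with

$$s=c\sqrt{\ell M/L},\qquad\gamma^2s=C\big(\sqrt{k/M}+\sqrt{\ell L/M}\big)=o(1).$$

If $k=0$, we take $\gamma=0$. The vectors $v$ and $r$ depend only on $(A_S,y)$. Gaussian tail bounds and Lemma 2 therefore give w.h.p.

$$a\le C\sqrt{kL/M},\qquad b\le C\sigma\sqrt{L/M},\qquad V\le C\lambda k.\tag{16}$$

Condition (a) follows from Assumption 2.

Condition (b) is trivial for $k=0$. Otherwise, take

$$t_1=\min\{(k/\ell)^{1/4},(k/\ell)^{1/2}\}.$$

Since $as\le C\sqrt{k\ell}$ and $\gamma^2s^2\le C(\sqrt{k\ell}+\ell)$, the right side of (b) is $O(k)$. If $\ell\le k$, the left side equals $ck\Pi_1(\ell)/\sqrt L$. If $\ell>k$, it is at least $st_1\phi(1)=c\phi(1)\sqrt{kM/L}$, which is of larger order than $k$. Thus (b) holds.

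Condition (c) is trivial for $\sigma=0$. Otherwise, take $t_2=\sigma/\sqrt\ell$. The right side is $O(\sigma^2)$, and the left side equals $c\sigma^2\Pi_2(\ell)/\sqrt L$. Thus (c) holds.

By (8), the choice $\ell=\lceil K\rceil$ always satisfies the assumption on $\Pi$. Together with Lemma 2, this proves Theorem 2.

For Theorem 3, the solver runs $O(\log M)$ steps of (5) with $\mu=1/2$. It obtains a support $S'$ and coefficients $\bar u$, and tests Theorem 1 for $S'$. It verifies (7) through Lemma 1, in time $N^{O(\ell)}$. If any check fails, it returns "unknown".

We must account for the fact that $\bar u$ is only approximately stationary. The solver first checks that $A_{S'}^TA_{S'}\succeq\frac12\mathbf I$ and $\lambda\kappa\le1/16$. The restricted objective is then $\frac14$-strongly convex on the box of vectors with the signs of $\bar u$ and moduli in $[1/2,2B]$.

Next, it checks that the restricted gradient at $\bar u$ has norm at most $1/M$, and that all moduli lie at least $4/M$ inside $[\frac34,\frac32B]$. The minimizer $\hat u$ over the box is then within $4/M$ of $\bar u$. It is consequently an interior stationary point, and

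$$V(\hat u)\le V(\bar u),\qquad a(\hat u)\le a(\bar u)+\frac{4\kappa}M\max_j\|G_j\|.$$

The solver uses these upper bounds in (a) and (b), so it is errorless on every input. Under Assumption 2, the bounds still satisfy (16), by Lemma 2 and the same conditioning argument. All checks therefore pass w.h.p. ∎

### D. Proof of Theorem 4

We first show that a small Gaussian perturbation lowers the penalty.

**Lemma 3.** *There are $\alpha,c>0$ such that, for $g\sim\mathcal N(0,1)$ and all $t\in[1,B]$,*

$$\mathbb E\,\phi(|t+\alpha g|)\le\phi(t)-c.$$

*Proof.* Let $l_t$ be the tangent line to $\phi$ at $t$. Its slope lies in $[0,\phi(1)]$, and $l_t\ge\phi$ on $[0,\infty)$. Since $\phi$ is not affine on $[0,2]$, there is $c_1>0$, independent of $t$, with $\int_0^2(l_t-\phi)\ge c_1$.

Put $X=t+\alpha g$. Pointwise,

$$\phi(|X|)\le l_t(X)-(l_t-\phi)(X)\mathbf 1_{\{0\le X\le2\}}+2\phi(1)\max\{-X,0\}.$$

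Let $\varrho=(2\pi)^{-1/2}\exp(-t^2/(2\alpha^2))$. Since $t\ge1$, the density of $X$ on $[0,2]$ is at least $\varrho/\alpha$. Also, $\mathbb E\max\{-X,0\}\le\alpha\varrho$. Hence

$$\mathbb E\,\phi(|X|)\le\phi(t)-\varrho\big(c_1/\alpha-2\phi(1)\alpha\big).$$

Choose $\alpha$ with $\alpha^2<c_1/(2\phi(1))$. ∎

Suppose now that a solver as in Theorem 4 exists. Passing to a subsequence, we may assume that one of $\Pi_1(\ell)$ and $\Pi_2(\ell)$ is at most $M^{-\epsilon}$ throughout.

**Step 1: Parameters.** If $\Pi_1(\ell)\le M^{-\epsilon}$, then $\ell<k$ by (8). Thus $\phi(1)\sqrt{\ell M}\le kM^{-\epsilon}$, which gives

$$k\ge c\sqrt M,\qquad\ell\le CkM^{-2\epsilon}.\tag{17}$$

If $\Pi_2(\ell)\le M^{-\epsilon}$, then $\sigma/\sqrt\ell>\theta$ by (8). Since $\lambda\phi(\theta)\ge\theta^2/2$, we get $\Pi_2(\ell)\ge\sqrt{\ell M}/(2K)\ge\sqrt{\ell/M}$. Thus

$$\sigma\ge cM^{-C_0},\qquad\ell\le M^{1-2\epsilon}.\tag{18}$$

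In both cases, set

$$h=\lceil\ell M^{\epsilon/4}\rceil,\quad R=\lceil\log M\rceil,\quad d=\lceil\sqrt{hRM}\rceil,\quad p=d^2,\quad\beta=-1+M^{-4C_0-10}.$$

For large $M$, we have $d\le\sqrt{\ell M}\,M^{\epsilon/6}$, $d\le M$ and $p^2\le N-k$. The problem $\mathrm{SPCA}(RM,p,d,\beta)$ lies in the range of Hypothesis 1. We call it the *negative problem*.

Our tests will call the solver $R$ times and do polynomial additional work. They run in time $\exp(h^{1-c})$ for some $c>0$, and in polynomial time if $\ell$ is bounded.

**Step 2: Building an instance.** Draw $(A_S,y)$ from its law under Assumption 2. Choose an orthogonal matrix $Q$ whose first $k$ columns span the range of $A_S$. If $\sigma>0$, let its next column be $r/\|r\|$. Given an $M\times(N-k)$ matrix $Z$ independent of $(A_S,y)$, put

$$A_{S^c}=QZ/\sqrt M.$$

Say that a run *passes* if the solver returns $S$. When $Z$ is standard Gaussian, the instance has exactly the law in Assumption 2. By Theorem 2, the run then passes with probability at least $1/2-o(1)$.

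Whatever $Z$ is, a passing run implies that some $(u,0)$ is a global minimizer. Comparing it with $(z,0)$ and using Lemma 2, we see that w.h.p. every such $u$ satisfies

$$\|A_S(u-z)\|^2\le2\lambda\Phi(z)=O(\lambda k),\qquad\|u-x_S^\circ\|^2\le o(1)\,k.\tag{19}$$

We will also use the following fact. If $Y$ consists of at most $M$ planted samples of the negative problem, arranged as rows, then the entries of $Y\mathbf 1_U$ are independent with variance $(1+\beta)d$. Hence w.h.p.

$$\|tY\mathbf 1_U\|/\sqrt M\le M^{-2C_0-3}\qquad\text{for }0\le t\le\sqrt M.\tag{20}$$

**Step 3: The case $\Pi_2(\ell)\le M^{-\epsilon}$.** Draw a standard Gaussian $Z$, and let $\zeta$ be its row $k+1$. W.h.p. at least $p$ entries of $\zeta$ exceed $1$. On the first $p$ such columns, replace the other $M-1$ rows by samples from the negative problem. If there are too few such columns, leave $Z$ unchanged.

In the null case, $Z$ remains standard Gaussian. In the planted case, regard $U$ as a subset of the selected columns, so that $\langle\zeta,\mathbf 1_U\rangle\ge d$. Define

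$$w=t\mathbf 1_U,\qquad t=\frac{\|r\|\sqrt M}{\langle\zeta,\mathbf 1_U\rangle}\le\frac{2\sigma}{\sqrt\ell}.$$

Then $A_{S^c}w=r+\xi$, where $\|\xi\|\le M^{-2C_0-3}$ by (20). Moreover,

$$\lambda\Phi(w)\le2\lambda d\,\phi(\sigma/\sqrt\ell)\le2M^{\epsilon/6}\,\Pi_2(\ell)\,\sigma^2=o(\sigma^2).$$

For any $u$ satisfying (19), it follows from (18) that

$$T_\lambda(u,w)-T_\lambda(u,0)\le-\tfrac12\|r\|^2+\|\xi\|\,\|A_S(u-z)\|+\tfrac12\|\xi\|^2+\lambda\Phi(w)<0.$$

Thus, for every $U$, a planted run passes with probability $o(1)$.

Perform $R$ runs with disjoint samples and fresh randomness. Declare the null case if at least $R/4$ of them pass. The runs are independent in the null case, and conditionally independent given $U$ in the planted case. Both error probabilities therefore tend to zero, contradicting Hypothesis 1.

**Step 4: The case $\Pi_1(\ell)\le M^{-\epsilon}$.** Put $\nu=(hRk)^{-1/4}$, and consider three laws for $Z$.

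- Under $\mathcal H_0$, the matrix is standard Gaussian.
- Under $\mathcal H_1$, choose a uniformly random set $W$ of $p$ columns. The first $k$ rows are independent with law $\mathcal N(0,\mathbf I+\nu^2\mathbf 1_W\mathbf 1_W^T)$. The other rows are standard Gaussian.
- Under $\mathcal H_2$, proceed as in $\mathcal H_1$, but fill the last $M-k$ rows on $W$ with planted samples from the negative problem. Its support $U$ is regarded as a subset of $W$.

We claim that, under $\mathcal H_2$ and for every $U$, a run passes with probability $o(1)$.

The first $k$ entries of $Z\mathbf 1_U$ are independent centered Gaussians with variance $d+\nu^2d^2$. With $\alpha$ from Lemma 3, define

$$w=t\mathbf 1_U,\qquad t=\frac{\alpha\sqrt M}{\sqrt{d+\nu^2d^2}}\le\alpha\Big(\frac k{hR}\Big)^{1/4}\le\alpha\Big(\frac k\ell\Big)^{1/4}.$$

The new coordinates are cheap:

$$\Phi(w)\le Cd\,\phi\big((k/\ell)^{1/4}\big)\le CM^{\epsilon/6}\,\Pi_1(\ell)\,k=o(k).\tag{21}$$

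By (20), $\|Hw\|\le M^{-2C_0-3}$. Since $\|r\|\le\sqrt M$ w.h.p.,

$$\tfrac12\|Hw\|^2+|\langle r,Hw\rangle|=o(\lambda).\tag{22}$$

Conditional on $(A_S,y)$, the vector $Gw$ is centered Gaussian with covariance $\alpha^2(A_S^TA_S)^{-1}$. We may therefore write $Gw=\alpha(A_S^TA_S)^{-1/2}g$, with $g$ standard Gaussian in $\mathbf R^k$. W.h.p., $\|Gw-\alpha g\|=o(\sqrt k)$.

By Lemma 3 and independence, $\Phi(x_S^\circ-\alpha g)$ has mean at most $\Phi(x_S^\circ)-ck$ and variance $O(k)$. Here $k\to\infty$ by (17). Chebyshev's inequality, (2) and the continuity of $\phi$ at zero now show that w.h.p., for every $u$ satisfying (19),

$$\Phi(u-Gw)-\Phi(u)\le-ck/2.\tag{23}$$

By (6),

$$T_\lambda(u-Gw,w)-T_\lambda(u,0)=\lambda\big[\Phi(u-Gw)-\Phi(u)+\Phi(w)\big]+\tfrac12\|Hw\|^2-\langle r,Hw\rangle.$$

This is negative by (21)–(23), which proves the claim.

Let $\pi$ be the probability of passing under $\mathcal H_1$. Along a further subsequence, one of the following cases holds throughout.

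*Case $\pi>1/4$.* Given samples from the negative problem, generate $W$ and the first $k$ rows ourselves. Insert the samples into the remaining rows on $W$, and fill the other entries with fresh Gaussians. Null samples produce $\mathcal H_1$, and planted samples produce $\mathcal H_2$. Perform $R$ runs and compare the fraction that pass with $1/8$. This solves the negative problem with vanishing errors.

*Case $\pi\le1/4$.* Consider $\mathrm{SPCA}(Rk,N-k,p,p\nu^2)$. We have $h\le Rk$ by (17), and

$$h\,(Rk)\,(p\nu^2)^2=p^2\le N-k.$$

This problem is therefore also in the range of Hypothesis 1. In each of $R$ runs, use $k$ of its samples as the first rows of $Z$. Fill the other rows with fresh Gaussians, and apply a fresh random permutation to the columns. Null samples produce $\mathcal H_0$. Conditional on the planted support, planted samples produce independent copies of $\mathcal H_1$. Comparing the fraction that pass with $3/8$ solves the problem with vanishing errors.

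Either case contradicts Hypothesis 1. ∎

### E. Low-Degree Evidence for Hypothesis 1

Let $\mathcal L^{\le D}$ be the projection of the likelihood ratio of $\mathrm{SPCA}(m,p,d,\beta)$ onto polynomials of degree at most $D$. Let $J$ be the size of the intersection of two independent copies of $U$. The formula of [14], in the form given in [12, Eq. (8)], is

$$\|\mathcal L^{\le D}\|^2=\sum_{i\le D/2}\frac1{i!}\prod_{j=0}^{i-1}(2m+4j)\,\Big(\frac{\beta^2}{4d^2}\Big)^i\,\mathbb EJ^{2i}.$$

Both sides are polynomials in $\beta$, so the identity holds for all $\beta>-1$.

Since $d^2\le p$, comparison with the binomial distribution gives $\mathbb E\exp(J)\le6$. Hence $\mathbb EJ^{2i}\le6(2i)!$. For $D\le h/2$, we have $2m+4j\le4m$ and $(2i)!/i!\le D^i$. Consequently,

$$\|\mathcal L^{\le D}\|^2\le6\sum_{i\ge0}(D/h)^i\le12.$$

Thus the low-degree likelihood ratio stays bounded up to degree $h/2$ throughout the range of Hypothesis 1. This is evidence for the hypothesis, not a proof of it.
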